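# Sharp limits on preserving logistic regression coefficients and likelihood ratios for low-complexity data with uniform Lewis weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets allow logistic regression models to be trained on a small part of a single-cell atlas. Li, Do, Ko and Canzar justify uniform sampling by two properties of PCA-transformed data: the complexity measure $\mu$ is close to one, and the Lewis weights are nearly uniform. Their guarantee concerns the loss, whereas association analyses need coefficients and likelihood ratios. Here, we determine how far the guarantee extends in the worst case. We consider unregularized binary logistic regression with $k$ features, uniform Lewis weights and $1<\mu\le2$. Both answers depend on one explicit quantity $B\approx k(\mu-1)^2/8$. For large $k$, $B\ge2\ln k$ and $\epsilon\le k^{-1/2}$, recovering the fitted log-odds to root mean squared error $\epsilon$ takes $\Theta(e^B/\epsilon^2)$ uniformly sampled cells. For large $B$, the smallest weighted subset that preserves all likelihood-ratio statistics within a factor $1\pm\frac12$ has worst-case size
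$$\exp\Big(\sqrt{\tfrac18B\ln B}\pm O(\sqrt B+\ln k)\Big).$$
Thus a number of cells independent of the atlas size suffices for both tasks, but for every fixed $\mu>1$ that number is superpolynomial in $k$. The lower bounds hold on centered data with two classes of equal size.

## 1 Introduction

A coreset for logistic regression is a weighted subset of the data whose loss approximates the full loss at every parameter vector. Small coresets exist when the complexity measure $\mu$ of Munteanu et al. is small [2]. Li et al. [1] brought this theory to single-cell and spatial omics. They report $\mu\le1.13$ after PCA on five datasets, observe nearly uniform Lewis weights, and sample a constant number of cells per type. They suggest that preserving the loss also yields good coefficients, and they name association analyses, such as marker gene selection, as the next application.

These uses need more than a guarantee on the loss. When $\mu\le1.13$, the zero vector already comes within 1% of the optimal loss (Supplementary Section 1). An approximation with 1% error therefore need not distinguish the fitted model from one that ignores the data.

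The cost of preserving the loss is polynomial. Lewis weight sampling uses $\tilde O(k\mu^2/\epsilon^2)$ rows [3], which was improved to $\tilde O(k\mu/\epsilon^2)$ [4]. Dexter et al. proved space lower bounds of $\tilde\Omega(k/\epsilon^2)$ and $\tilde\Omega(k\mu)$ [5]. Coefficient error has been bounded for sketches of the features [6]. In statistical learning, the cost of logistic regression can be exponential in the parameter norm [7], and better rates hold under assumptions on the Hessian or the design distribution [8, 9, 10]. When $\mu=1$ exactly, the log-likelihood ratio is a sum of Huber-type losses, for which near-linear sparsifiers are known [11]. We know of no earlier bounds in terms of $\mu>1$ for recovering coefficients from sampled rows or for preserving likelihood ratios.

In this work we give such bounds for the unregularized loss, under the two properties used in [1]. The cost of coefficients is exponential in $B\approx k(\mu-1)^2/8$. We determine it up to a constant factor when $B\ge2\ln k$ and the target error is at most $k^{-1/2}$. The cost of likelihood ratios is exponential in $\sqrt{B\ln B}$, up to a factor polynomial in $k$, and we determine the leading constant in the exponent. That lower bound also applies to arbitrary data structures.

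## 2 Methods

We first fix the setting and state the results for coefficients (Theorem 1) and likelihood ratios (Theorem 2). Section 2.2 describes the examples behind both lower bounds. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 The cost of coefficients and likelihood ratios

**Problem Setting** Let $X\in\mathbb R^{n\times k}$ have rank $k\ge2$ and rows $x_i$, and let $y\in\{\pm1\}^n$. The loss is
$$\mathcal L(\beta)=\sum_i\ell_i(\beta),\qquad \ell_i(\beta)=\ln\big(1+e^{-y_i\langle x_i,\beta\rangle}\big).$$
The complexity measure is $\mu(X,y)=\sup_{\beta\ne0}\sum_i(y_i\langle x_i,\beta\rangle)_+/\sum_i(y_i\langle x_i,\beta\rangle)_-$. Fix $1<\mu\le2$ and put $r=(\mu-1)/(\mu+1)\le1/3$. Then $\mu(X,y)\le\mu$ is equivalent to
$$\sum_iy_i\langle x_i,\beta\rangle\le r\sum_i|\langle x_i,\beta\rangle|\quad\text{for all }\beta.\tag{1}$$
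In this case $\mathcal L$ has a unique minimizer $\beta^*$.

**Definition 1.** A dataset is *$(\kappa,\mu)$-regular* if (1) holds and every leverage score $\tau_i=x_i^\top(X^\top X)^{-1}x_i$ is at most $\kappa/n$. It is *$\mu$-flat* if (1) holds, every leverage score equals $k/n$, the columns are centered, and the two classes have equal size.

The $\ell_1$ Lewis weights solve $w_i^2=x_i^\top(\sum_jx_jx_j^\top/w_j)^{-1}x_i$, so they are uniform exactly when the leverage scores are. If they lie within a factor $\alpha$ of $k/n$, then $\tau_i\le w_i^2/\min_jw_j$, and we may take $\kappa=\alpha^3k$. Our statements are invariant under a change of basis, so a flat dataset may be taken to consist of its own principal component scores.

The results are expressed through
$$B=\kappa\,g(\mu),\qquad g(\mu)=\max_{t\ge0}\frac{t(\mu-e^t)}{1+e^t}=\max_{t\ge0}\frac{t\,(r-\tanh(t/2))}{1-r}.\tag{2}$$
The inequalities $\tanh(t/2)\le t/2$ and $e^t\ge1+t$ give
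$$\frac{r^2}2\le\frac{(\mu-1)^2}{4(\mu+1)}\le g(\mu)\le\frac{(\mu-1)^2}8.\tag{3}$$

**Coefficients** We measure coefficient error by $\operatorname{err}(\beta)=\|X(\beta-\beta^*)\|_2/\sqrt n$. This is the Euclidean error of the coefficients when the features are whitened. A *draw* reveals a random pair $(x_i,y_i)$, chosen with replacement.

**Theorem 1 (Coefficients).**

*(a) Let the data be $(\kappa,\mu)$-regular and $0<\epsilon\le\kappa^{-1/2}$. Logistic regression on $m\ge C(e^B+ke^{B/2})/\epsilon^2$ uniform draws returns $\hat\beta$ with $\operatorname{err}(\hat\beta)\le\epsilon$ with probability at least $0.9$.*

*(b) Let $\kappa=k\ge C$, $B\ge2\ln k$ and $0<\epsilon\le k^{-1/2}$. Consider any estimator that uses $m$ draws, uniform over all cells or uniform within prescribed classes. If it achieves $\operatorname{err}(\hat\beta)\le\epsilon$ with probability $2/3$ on every $\mu$-flat dataset, then $m\ge ce^B/\epsilon^2$. Even the goal $\|X(\hat\beta-\beta^*)\|_2\le0.4\|X\beta^*\|_2$ requires $m\ge cke^{B/2}$.*

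**Proof Outline for Theorem 1** Condition (1) and the optimality of $\beta^*$ limit large fitted log-odds to a total budget $B$ (Lemma 1). A direction in which the loss has curvature $e^{-M}$ must be carried by cells with log-odds about $M$, which costs $M$ units of this budget. A second use of (1) shows that the true cost is $2M$ (Lemma 2). The curvature is therefore at least $ce^{-B/2}$, and (a) follows by the localization argument of [8, 9]. For (b), we construct two labelings that attain this curvature and are hard to tell apart. Supplementary Sections 1–3 contain the details.

**Likelihood Ratios** Write $\Delta(\beta)=\mathcal L(\beta)-\mathcal L(\beta^*)$. The likelihood-ratio statistic of a hypothesis $\Theta\subset\mathbb R^k$ against the full model is $2\inf_\Theta\Delta$.

**Definition 2.** Weights $\omega_i\ge0$ form an *$\epsilon$-ratio coreset* if
$$\Big|\sum_i\omega_i\big(\ell_i(\beta)-\ell_i(\beta^*)\big)-\Delta(\beta)\Big|\le\epsilon\,\Delta(\beta)\quad\text{for all }\beta.$$
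Its size is the number of nonzero weights.

For $\epsilon<1$, such a coreset has the same minimizer as the full data and preserves each of these statistics within a factor $1\pm\epsilon$.

**Theorem 2 (Main).** *Let $T=\sqrt{B\ln(2+B)/8}$.*

*(a) For $0<\epsilon<1$, every $(\kappa,\mu)$-regular dataset has an $\epsilon$-ratio coreset of size at most $\kappa^C\epsilon^{-2}e^{T+C\sqrt B}$.*

*(b) Let $\kappa=k$ and $B\ge C$. There is a family of $\mu$-flat datasets on which every $\frac12$-ratio coreset has size at least*
$$\max\big\{e^{T-C\sqrt B},\ n/(16k^4)\big\}.$$
*Any encoding from which $\Delta$ can be evaluated everywhere within a factor $1\pm\frac12$ uses at least this many bits on some member of the family.*

**Proof Outline for Theorem 2** The proof has three steps.

(1) By the budget, at most $B/T$ directions have curvature below about $e^{-T}$. In these directions, Ball's inequality [14] bounds the volume of the small sublevel sets of $\Delta$.

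(2) We approximate the support functions of these sets using about $T^{B/(4T)}$ points, by the method of Dudley and of Bronshtein and Ivanov [15, 16]. The total sensitivity is then about $e^T+T^{B/(4T)}$, and our choice of $T$ balances the two terms. Sensitivity sampling and a correction of the weights give (a).

(3) For (b), we spend the budget on about $B/T$ directions of low curvature. We place about $e^T$ cells in these directions, each of which dominates $\Delta$ at some parameter vector.

Supplementary Sections 4 and 5 contain the details.

### 2.2 Construction of hard datasets

**Groups** We describe a dataset by groups of identical rows. Each group has a location, a mass and a mean label. The masses sum to $k$, and a group of mass $p$ contains $pn/k$ rows. Rational masses and mean labels can be realized for a suitable $n$. If all mean labels lie in $[-r,r]$, then (1) holds.

**Ballast** Both examples have a few groups far from the decision boundary and one heavy group close to it. Long and Servedio used such opposing groups to study label noise [12]. The heavy group, which we call the ballast, has location $(t,0)$, mass $p$ and mean label $r$. By (2) and continuity, whenever $0<\Lambda\le p(1-r)g(\mu)$ we can choose $t\in(0,\ln\mu]$ with
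$$p\,t\,\big(r-\tanh(t/2)\big)=\Lambda.\tag{4}$$
This lets the ballast cancel the gradient of the far groups.

**Flattening** Suppose a $(k,\mu)$-regular dataset has $k_0<k$ columns. Replace row $i$ by the $4(k-k_0)$ rows
$$\sigma\big(x_i,\ \sigma'\sqrt{k-n\tau_i}\,e_j\big)\ \text{ with label }\sigma y_i,\qquad\sigma,\sigma'\in\{\pm1\},\quad 1\le j\le k-k_0.$$
The average of $k-n\tau_i$ is $k-k_0$, so the new second-moment matrix is $\operatorname{diag}(X^\top X/n,I)$. All leverage scores are therefore equal. The new coordinates do not affect the left side of (1) and cannot decrease its right side. The sign $\sigma$ centers the columns and balances the classes. Hence the new dataset is $\mu$-flat.

Its loss is strictly convex and even in the new coordinates, so its minimizer is $(\beta^*,0)$. At $(\beta,0)$, each row has the loss of its parent. Thus a ratio coreset of the new data yields one for the old data of no larger size. Moreover, a draw from the new data, whether uniform or within a class, can be simulated from one uniform draw of the old data.

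## 3 Results

The following comparisons are consequences of the theorems. We report no experiments.

### 3.1 The three tasks have different thresholds

| Quantity preserved | Worst-case number of cells | Polynomial in $k$ exactly when |
|---|---|---|
| Loss, within $1\pm\frac12$ [3, 4] | $\tilde O(k)$ | always |
| Likelihood ratios, within $1\pm\frac12$ | $e^{T\pm O(\sqrt B+\ln k)}$ | $\mu-1=O\big(\ln k/\sqrt{k\ln\ln k}\big)$ |
| Coefficients, to error $k^{-1/2}$ from uniform draws | $e^{B\pm O(\ln k)}$ | $\mu-1=O\big(\sqrt{\ln k/k}\big)$ |

Table 1: Costs on $\mu$-flat data with $1<\mu\le2$.

For any fixed $\mu\in(1,2]$, the examples of Theorem 2(b) have $k=o(\ln^2n)$. They admit loss coresets of size polylogarithmic in $n$, yet every $\frac12$-ratio coreset keeps at least $n/\operatorname{polylog}n$ cells.

### 3.2 Closeness to one must be measured against the dimension

The bound $\mu-1=O(\rho+\sqrt{k\ln n/n})$ stated in [1], where $\rho$ is a label noise parameter, gives $B=O(k\rho^2+k^2\ln n/n)$ when $\kappa=O(k)$. A small constant $\rho$ therefore does not by itself keep $B$ bounded.

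The values tabulated in [1] all satisfy $k(\mu-1)^2/8\le0.12$, which is on the favorable side of both thresholds. This is only indicative. Those values are averages over cell types. They also decrease with $k$, although the exact $\mu$ of a fixed set of cells cannot decrease when columns are added.

## 4 Conclusion

In this work, we determined the worst-case cost of extending the guarantee of [1] from the loss to coefficients and likelihood ratios. For uniform Lewis weights and $\mu\le2$, the independence from $n$ survives. Polynomial dependence on $k$ survives exactly when $\mu-1$ is below the thresholds in Table 1.

Our examples are synthetic and do not show that sampling fails on real atlases. The coreset in Theorem 2(a) depends on $\beta^*$, and we claim no running time for constructing it. If an intercept is fitted, it must be included in $X$. Then $\mu$ is at least the ratio of the class sizes, so rare cell types fall outside our range. A fixed ridge penalty does not remove Theorem 1(b), because scaling up $X$ makes the penalty negligible while preserving flatness. Sharp bounds for large $\mu$ and for strong regularization remain open.

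## Supplementary Section 1: Curvature at the optimum

**Notation** We write $|\cdot|$ for the Euclidean norm. Let $\phi(t)=\ln(2\cosh(t/2))$, so that $\ell_i(\beta)=\phi(t)-y_it/2$ at $t=\langle x_i,\beta\rangle$. We have
$$\phi'(t)=\tfrac12\tanh(t/2),\qquad\tfrac14e^{-|t|}\le\phi''(t)\le e^{-|t|},\qquad|(\ln\phi'')'|\le1.$$
For a function $f$ of the rows, write $\int f=\frac\kappa n\sum_if_i$, so that $\int1=\kappa$.

In Supplementary Sections 1, 2 and 4 we choose the basis so that $\int xx^\top=I$. Regularity then gives $|x_i|\le1$. Replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ where necessary, we also assume $z_i:=\langle x_i,\beta^*\rangle\ge0$. Let $F=\int\phi''(z)xx^\top$, with eigenvalues $\lambda_1\le\dots\le\lambda_k$. These three sections use only $B\ge\kappa g(\mu)$, which implies $\kappa r^2\le2B$.

Put $\chi(t)=\ln\cosh(t/2)-r|t|/2$. Its minimum is at $|t|=\ln\mu\le3r$. Together with (1), this gives
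$$\int\ell(\beta)\ge\kappa\ln2+\int\chi(\langle x,\beta\rangle),\qquad\chi(t)\ge\max\big\{-\tfrac32r^2,\ \tfrac13|t|-\ln2\big\}.\tag{5}$$
In particular, $\mathcal L(0)\le1.01\,\mathcal L(\beta^*)$ when $\mu\le1.13$.

The optimality condition is $\int(\tanh(z/2)-y)x=0$. Hence (1) gives
$$\int\tanh(z/2)\langle x,u\rangle\le r\int|\langle x,u\rangle|\quad\text{for all }u.\tag{6}$$

**Lemma 1 (Budget).**

*(a) $\int(z-2)_+\le B$.*

*(b) $Q:=\int\min(z,z^2)\le450B$, and $|\beta^*|\le\max(1,Q)$.*

*(c) $\lambda_j\ge e^{-4-B/j}$ for every $j$.*

*Proof.* (a) Take $u=\beta^*$ in (6) and divide by $1-r$. This gives $\int\psi(z)\le0$, where $\psi(t)=t-(\mu+1)t/(1+e^t)$. By (2), $\psi\ge-g(\mu)$ on $[0,\infty)$. Since $t/(1+e^t)$ decreases for $t\ge2$, we have $\psi'\ge1$ there. Thus $\psi(t)\ge(t-2)_+-g(\mu)$, and integrating proves (a).

(b) For $t\ge0$ we have $t\tanh(t/2)\ge\frac25\min(t,t^2)$. By (6) and Cauchy–Schwarz,
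$$\tfrac25Q\le r\int z\le r\big(Q+\sqrt{\kappa Q}\big).$$
Since $r\le1/3$, we get $Q\le225\kappa r^2\le450B$. Also, $|\beta^*|^2=\int z^2\le\max(1,|\beta^*|)\,Q$.

(c) Let $P$ project onto the first $j$ eigenvectors of $F$. Then $\int|Px|^2=j$, and $\int z|Px|^2\le2j+B$ by (a). Jensen's inequality gives
$$\lambda_j\ge\frac1j\int\phi''(z)|Px|^2\ge\frac14e^{-2-B/j}.\qquad\square$$

**Lemma 2 (Smallest Eigenvalue).** *$\lambda_1\ge ce^{-B/2}$.*

*Proof.* Write $\lambda_1=e^{-M}$. We may assume that $M\ge B/2$ and that $M$ exceeds a large absolute constant. Here $o(1)$ refers to $M\to\infty$.

Let $u_1$ be a unit eigenvector for $\lambda_1$. Write $\beta^*=au_1+bu_2$ with a unit vector $u_2\perp u_1$, choosing signs so that $a,b\ge0$. Put $v=\langle x,u_1\rangle$ and $w=\langle x,u_2\rangle$. Then
$$z=av+bw,\qquad v^2+w^2\le1,\qquad\int v^2=\int w^2=1,\qquad\int e^{M-z}v^2\le4.\tag{7}$$
By Lemma 1(b), both $Q$ and $a$ are at most $CM$.

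*Step 1: a lower bound on $b$.* Let $A=\{z>M/2\}$. Lemma 1(a) gives $\int_A1\le5$, and (7) gives $\int_{A^c}v^2\le4e^{-M/2}$. Therefore $\int_A|v|\ge\int_Av^2\ge1-o(1)$, and
$$\int_{A^c}\big(r+\tanh(z/2)\big)|v|\le(2\kappa r^2+2Q)^{1/2}\cdot2e^{-M/4}=o(1).$$
On $A$ we have $\tanh(z/2)=1-o(1)$. So (6) with $u=u_1$ gives $\int_Av\le\frac13\int_A|v|+o(1)$, and hence $\int_Av_-\ge0.3$.

Rows of $A$ with $v_-<0.02$ contribute at most $0.1$ to this integral. The rows with $v\le-0.02$ therefore contribute at least $0.004$ to $\int v^2$. By (7), one of them has $e^{M-z}\le1000$. For this row,
$$M-7\le z\le bw\le b\sqrt{1-0.0004}.$$
Thus $b^2\ge(1+3\theta)M^2$ with $\theta=10^{-4}$.

*Step 2: a pointwise inequality.* Since $b^2w^2=(z-av)^2\le(1+\theta)z^2+(1+1/\theta)a^2v^2$, every row satisfies
$$M(v^2+w^2)\le(1-\theta)z^2/M+C_1Mv^2\tag{8}$$
for an absolute constant $C_1$. We claim that
$$M(v^2+w^2)\le(z-2)_++2\cdot\mathbf 1_A+Ce^{M-z}v^2+4\min(z,z^2)/M.\tag{9}$$
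There are four cases.

- If $z\ge M$, the left side is at most $M\le z$.
- If $M/2<z<M$ and $C_1v^2\le\theta/2$, it is at most $z$ by (8).
- If $M/2<z<M$ and $C_1v^2>\theta/2$, it is at most $M\le z+e^{M-z}\le z+Ce^{M-z}v^2$.
- If $z\le M/2$, use (8) and $M\le2e^{M-z}$. For $z\ge4$ we have $z^2/M\le z/2\le z-2$. For $z<4$ we have $z^2\le4\min(z,z^2)$.

Integrating (9) gives $2M\le B+C$. $\square$

## Supplementary Section 2: Proof of Theorem 1(a)

Apply Lemma 2 for $j\le2$ and Lemma 1(c) for $3\le j\le B$ and for $j>B$. This gives
$$\operatorname{tr}F^{-1}\le C(e^{B/2}+Be^{B/3}+k)\le C(e^{B/2}+k).$$
Put $R=\epsilon\sqrt\kappa\le1$. In our basis, $\operatorname{err}(\beta)\le\epsilon$ means $|\beta-\beta^*|\le R$.

Let $\hat L$ be $\kappa/m$ times the sampled loss, with gradient $\hat G$ and Hessian $\hat F$ at $\beta^*$. Their means are $0$ and $F$. By independence,
$$\mathbb E\,|F^{-1/2}\hat G|^2\le\frac{\kappa\operatorname{tr}F^{-1}}m,\qquad\mathbb E\,\|F^{-1/2}\hat FF^{-1/2}-I\|_{\rm Frob}^2\le\frac{\kappa k}{m\lambda_1}.$$
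The second bound holds because $\kappa\phi''(z)x^\top F^{-1}x$ has mean $k$ and is at most $\kappa/\lambda_1$.

By assumption, $m\ge C\kappa e^{B/2}(e^{B/2}+k)/R^2$. Markov's inequality then gives, with probability at least $0.9$,
$$\hat F\succeq F/2\quad\text{and}\quad|F^{-1/2}\hat G|\le R\sqrt{\lambda_1}/12.$$
Within distance $1$ of $\beta^*$, the Hessian of $\hat L$ is at least $\hat F/e$. For $|u|=R$ we have $|F^{1/2}u|\ge R\sqrt{\lambda_1}$, so
$$\hat L(\beta^*+u)-\hat L(\beta^*)\ge|F^{1/2}u|\left(\frac{|F^{1/2}u|}{4e}-\frac{R\sqrt{\lambda_1}}{12}\right)>0.$$
By convexity, the minimizer of $\hat L$ lies within distance $R$ of $\beta^*$. $\square$

## Supplementary Section 3: Proof of Theorem 1(b)

By (2), $g$ is a 2-Lipschitz function of $r\in[0,1/3]$. Lowering $r$ to $\lfloor kr\rfloor/k$ therefore lowers $B$ by at most $2$, which affects only constants. Here and in Supplementary Section 5 we may thus assume that $kr$ is an integer.

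Put $M=B/2-1$. For $0<s\le M/2$, let
$$\delta=\tanh\frac{M+s}2-\tanh\frac{M-s}2=\frac{2\sinh s}{\cosh M+\cosh s}\le4e^{-M}\sinh s.$$
This is continuous and strictly increasing in $s$, so every interval contains an $s$ for which $\delta$ is rational. We use only such $s$. We have $\delta\le2e^{-M/2}\le Ck^{-1/2}$, while $r\ge c\sqrt{B/k}$ by (3). Hence $\delta\le r$ for large $k$.

For $\sigma\in\{\pm1\}$, define a dataset with two columns:

| Location | Mass | Mean label |
|---|---|---|
| $(M,\sigma)$ | $1$ | $r$ |
| $(M,-\sigma)$ | $1$ | $r-\delta$ |
| $(t,0)$ | $k-2$ | $r$ |

Both signs give the same matrix $X$. Since $\int xx^\top=\operatorname{diag}(2M^2+(k-2)t^2,\,2)$, every row satisfies $x^\top(\int xx^\top)^{-1}x\le1$. The data are therefore $(k,\mu)$-regular.

At $\beta_\sigma=(1,\sigma s)$, both far groups have the same mean residual $\tanh\frac{M+s}2-r\in(0,1-r)$. The second optimality equation thus holds. The first is (4) with $\Lambda=2M(\tanh\frac{M+s}2-r)$, which is solvable because $2M\le(k-2)g(\mu)$. With this $t$, the minimizer is $\beta_\sigma$.

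The Kullback–Leibler divergence between single uniform draws from the two datasets is at most their $\chi^2$-divergence. This is at most $\frac2k\delta^2/(1-r^2)\le3\delta^2/k$. By Pinsker's inequality, identifying $\sigma$ with probability $2/3$ requires
$$m\ge ck/\delta^2.$$
By Section 2.2, the same bound holds after flattening, for uniform and within-class draws.

For the first claim, choose $s\in[\epsilon\sqrt k,2\epsilon\sqrt k]$. Then
$$\|X(\beta_+-\beta_-)\|_2/\sqrt n=2s\sqrt{2/k}>2\epsilon,$$
so an estimate with error at most $\epsilon$ identifies $\sigma$. Since $s\le2$, we have $\delta^2\le Ce^{-B}k\epsilon^2$. Thus $m\ge ce^B/\epsilon^2$.

For the second claim, choose $s\in[M/2-1,M/2]$. By (3), $kt^2\le12B$. Hence, as $k\to\infty$,
$$\frac{\|X(\beta_+-\beta_-)\|_2^2}{\|X\beta_\pm\|_2^2}=\frac{8s^2}{2M^2+2s^2+(k-2)t^2}=0.8+o(1)>(2\cdot0.4)^2.$$
A successful estimate again identifies $\sigma$, and now $\delta^2\le Ce^{-B/2}$. Flattening preserves all these distances. $\square$

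## Supplementary Section 4: Proof of Theorem 2(a)

We may increase $B$ to a large absolute constant, since the factor $\kappa^C$ absorbs the change. Define
$$D_z(v)=\phi(z+v)-\phi(z)-\phi'(z)v=v^2h_z(v),\qquad h_z(v)=\int_0^1(1-s)\,\phi''(z+sv)\,ds.$$
By optimality of $\beta^*$,
$$D(u):=\int D_z(\langle x,u\rangle)=\frac\kappa n\Delta(\beta^*+u).$$
The function $D_z$ is convex and has its minimum $0$ at $v=0$. The bounds on $\phi'$ and $\ln\phi''$ give
$$D_z(v)\le|v|,\qquad\ln h_z\text{ is 1-Lipschitz},\qquad\frac{\phi''(z)}{2+|v|}\le h_z(v)\le e^{|v|}\phi''(z).\tag{10}$$
The lower bound uses $\int_0^1(1-s)e^{-sa}\,ds\ge1/(2+a)$ for $a\ge0$.

Since $|\beta|^2=\int\langle x,\beta\rangle^2\le|\beta|\int|\langle x,\beta\rangle|$, inequality (5) gives $\int\ell(\beta)\ge|\beta|/3$. Apply this to $\beta^*$ and to $\beta^*+u$, and use $\int\ell(\beta^*)\le\kappa\ln2$. We obtain
$$|u|\le3D(u)+6\kappa.\tag{11}$$
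Combining (10) and (11),
$$u^\top Fu\le11\kappa D(u)\quad\text{whenever }D(u)\le1.\tag{12}$$
Set $\nu_0=e^{-4-T}/(11\kappa^2)$ and $\eta=\sqrt B+2$.

**Lemma 3 (Few Extreme Parameters).** *Every nonempty compact set $U\subset\{D\le\nu_0\}$ has a subset $U'$ of size at most $e^{T+C\sqrt B}$ such that*
$$\max_{u\in U'}\langle x,u\rangle\ge\max_{u\in U}\langle x,u\rangle-\eta\quad\text{for all }|x|\le1.$$

*Proof.* Let $W$ be spanned by the eigenvectors of $F$ with eigenvalue below $e^{-4-T}$. Let $P$ project onto $W$, and put $j=\dim W$. Lemma 1(c) gives $j\le B/T$. For $u\in U$, (12) gives
$$u^\top Fu\le e^{-4-T}/\kappa,\qquad|u-Pu|\le\kappa^{-1/2}.\tag{13}$$
If $j=0$, any single point of $U$ suffices. Assume $j\ge1$.

*Step 1: an $\ell_1$ bound.* Let $u\in U$, $v=\langle x,u\rangle$ and $A=\{z>3\}$. Lemma 1(a) gives $\int_A1\le B$ and $\int_Az\le3B$. By Cauchy–Schwarz and (13),
$$\int_{A^c}|v|\le(4e^3\kappa\,u^\top Fu)^{1/2}\le2.$$
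Since $\int\ell(\beta^*+u)\le\kappa\ln2+1$, inequality (5) gives $\int\chi(z+v)\le1$. Use the first lower bound on $\chi$ outside $A$ and the second on $A$. This yields
$$\int_A\big(\tfrac13|z+v|-1\big)\le1+3B.$$
Thus $\int_A|z+v|\le3+12B$, and so $\int|v|\le5+15B$. By (13), $\int|\langle x,u-Pu\rangle|\le1$. Hence $\int|\langle x,Pu\rangle|\le16B$.

*Step 2: volume.* For rows with $Px_i\ne0$, put $c_i=\frac\kappa n|Px_i|^2$ and $\theta_i=Px_i/|Px_i|$. Then $\sum_ic_i\theta_i\theta_i^\top=I_W$. By Step 1 and $|Px_i|\le1$, the set $PU$ lies in
$$K=\Big\{u\in W:\sum_ic_i|\langle\theta_i,u\rangle|\le16B\Big\}.$$
Ball's inequality [14, Proposition 8, $p=1$] states that, for unit vectors with $\sum_ic_i\theta_i\theta_i^\top=I_j$, the set $\{u:\sum_ic_i|\langle\theta_i,u\rangle|\le1\}$ has volume at most $2^j/j!$. So $\operatorname{vol}K\le(32B)^j/j!$.

By Cauchy–Schwarz, $K$ contains the Euclidean ball of radius $R=16B/\sqrt j$. That ball contains a cube of volume $(32B/j)^j$, so $\operatorname{vol}K$ is at most $e^j$ times the volume of the ball.

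Put $\varrho=(R\sqrt B)^{1/2}\le R$. Balls of radius $\varrho/2$ around a maximal $\varrho$-separated subset of $2K$ are disjoint and lie in $3K$. Therefore $2K$ is covered by
$$\mathcal N\le(6eR/\varrho)^j\le(CB/j)^{j/4}$$
balls of radius $\varrho$. The last expression increases with $j$ for $j\le B$. Since $j\le B/T$ and $T^2=B\ln(2+B)/8$,
$$\ln\mathcal N\le\frac B{4T}\ln(CT)\le T+C\sqrt B.$$

*Step 3: selection.* For each $\xi$ in the unit ball of $W$, choose $u(\xi)\in U$ maximizing $\langle\xi,u\rangle$. The point $Pu(\xi)+R\xi$ lies in $2K$. For each covering ball that contains such a point, put one corresponding $u(\xi')$ into $U'$.

Suppose $\xi$ and $\xi'$ correspond to the same ball, and let $p=Pu(\xi)-Pu(\xi')$. Since $\langle\xi',p\rangle\le0$,
$$\langle\xi,p\rangle\le\langle\xi-\xi',p\rangle\le\frac{|p+R(\xi-\xi')|^2}{4R}\le\frac{\varrho^2}R=\sqrt B.$$
Now take $\xi=Px$. By (13), the components outside $W$ add an error of at most $2$. $\square$

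**Lemma 4 (Total Sensitivity).**
$$\sum_i\sup_{u\ne0}\frac{D_{z_i}(\langle x_i,u\rangle)}{\Delta(\beta^*+u)}=\int\sup_{u\ne0}\frac{D_z(\langle x,u\rangle)}{D(u)}\le C\kappa^4e^{T+C\sqrt B}.$$

*Proof.* Fix a row and $u\ne0$, and put $v=\langle x,u\rangle$. In each of three cases we bound $D_z(v)/D(u)$ by a function of the row alone.

*Case 1: $D(u)>\nu_0$.* By (10) and (11), the ratio is at most $9\kappa/\nu_0$. This integrates to $C\kappa^4e^T$.

*Case 2: $D(u)\le\nu_0$ and $|v|\le2\eta$.* We have $v^2\le(x^\top F^{-1}x)(u^\top Fu)$. By (10) and (12), the ratio is at most $11\kappa e^{2\eta}\phi''(z)\,x^\top F^{-1}x$. This integrates to $11\kappa ke^{2\eta}$.

*Case 3: $D(u)\le\nu_0$ and $|v|>2\eta$.* Here $|u|\ge1$, so (12) and Lemma 1(c) give $D(u)\ge\nu_0e^{-B}$. Put $\nu_l=\nu_0e^{-l}$, and choose the integer $l\in[0,B]$ with $\nu_l/e<D(u)\le\nu_l$.

Let $U_l'$ be the set that Lemma 3 provides for $\{D\le\nu_l\}$. Applying the lemma to $\operatorname{sign}(v)\,x$ gives $u'\in U_l'$ such that $v'=\langle x,u'\rangle$ has the sign of $v$ and $|v'|\ge|v|-\eta\ge|v|/2$. Then $D_z(v)\le4e^\eta D_z(v')$. This follows from monotonicity if $|v'|\ge|v|$, and from (10) otherwise. The ratio is therefore at most
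$$4e^{\eta+1}\sum_{0\le l\le B}\ \sum_{u'\in U_l'}\frac{D_z(\langle x,u'\rangle)}{\nu_l}.$$
Each summand integrates to at most $1$, so the integral is at most $e^{T+C\sqrt B}$. Adding the three bounds proves the lemma. $\square$

**Sampling** We use the following form of the sensitivity sampling theorem [17]. Let $f_1,\dots,f_n$ be nonnegative functions with $f_i\le s_i\sum_jf_j$, where $s_i>0$ and $S=\sum_is_i\ge2$. Suppose the sets $\{i:f_i(q)\ge\tau s_i\}$, over all queries $q$ and $\tau\ge0$, have VC dimension at most $V$. Then there are nonnegative weights on $O(SV\epsilon^{-2}\ln S)$ indices that preserve $\sum_if_i(q)$ within a factor $1\pm\epsilon/3$ for all $q$.

Let $G_i=\nabla\ell_i(\beta^*)$. We apply the theorem to two kinds of queries at once, $D_{z_i}(\langle x_i,u\rangle)$ and $\langle G_i,u\rangle_+$. Lemma 4 handles the first kind. Since $\sum_iG_i=0$, we have $\sum_i\langle G_i,u\rangle_+=\frac12\sum_i|\langle G_i,u\rangle|$. The $\ell_1$ sensitivities of a matrix with $k$ columns sum to at most $k$ (see [4]), so the second kind adds at most $2k$ to $S$.

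Membership in the relevant sets can be decided with $O(k)$ arithmetic operations, exponentials and comparisons, because $\phi(t)\ge a$ means $e^{t/2}+e^{-t/2}\ge e^a$. A class with $p$ real parameters that is decided by $N$ such operations has VC dimension $O(p^2N^2)$ [18, Theorem 8.14]. Thus $V=O(k^4)$. We obtain weights $w_i$ supported on at most $\kappa^C\epsilon^{-2}e^{T+C\sqrt B}$ rows.

**Correcting the Gradient** We now adjust the weights to satisfy a linear constraint exactly, as in survey calibration [19]. The guarantees for $\langle G_i,\pm u\rangle_+$ imply
$$\Big\langle\sum_iw_iG_i,u\Big\rangle\le\frac\epsilon3\sum_iw_i|\langle G_i,u\rangle|\quad\text{for all }u.$$
The right side is the support function of the compact convex set $\{\sum_i\xi_iw_iG_i:|\xi_i|\le\epsilon/3\}$. This set therefore contains $\sum_iw_iG_i$. Choose the corresponding $\xi_i$ and put $\omega_i=(1-\xi_i)w_i$. Then $\sum_i\omega_iG_i=0$, so
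$$\sum_i\omega_i\big(\ell_i(\beta^*+u)-\ell_i(\beta^*)\big)=\sum_i\omega_iD_{z_i}(\langle x_i,u\rangle).$$
This is within a factor $(1\pm\epsilon/3)^2$ of $\Delta(\beta^*+u)$, and hence within a factor $1\pm\epsilon$. $\square$

## Supplementary Section 5: Proof of Theorem 2(b)

As before, $kr$ is an integer. Asymptotic notation refers to $B\to\infty$ and is uniform in $k$ and $\mu$. Set
$$M=T+\sqrt B,\qquad d=\lfloor B/M\rfloor-3,\qquad q=\lfloor d^{1/4}/\ln d\rfloor,\qquad\gamma=2\ln d.$$
Then $d=(B/T)\big(1-O(1/\sqrt{\ln B})\big)=o(\sqrt B)$. Also, $\ln d=\frac12\ln B-O(\ln\ln B)$ and $M=\Theta(d\ln d)$.

**A Code on a Sphere** We use Behrend's pigeonhole argument [13]. At least $q^d/(4q^2d)$ vectors in $\{q+1,\dots,2q\}^d$ have a common length $R$, and $q^2d\le R^2\le4q^2d$. The logarithm of this count is
$$\tfrac d4\ln d-O(d\ln\ln d)=T-O(\sqrt B).$$
Choose a set $\mathcal A$ of such vectors with even size $N$, where $T-C\sqrt B\le\ln N\le T$. Put $Z=2\gamma R^2=\Theta(d^{3/2}/\ln d)$, so that $M\le Z\le M\sqrt d/2$.

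**The Datasets** Let $p=1/(dN)$. For each $S\subset\mathcal A$ of size $N/2$, define the following groups in $\mathbb R^{1+d}$, all with mean label $r$:

| Groups | Locations | Mass of each |
|---|---|---|
| Anchors | $(M,\pm e_j)$ for $1\le j\le d$ | $(d+1)/(2d)$ |
| Probes | $(Z,\pm a/(2R))$ for $a\in S$ | $p$ |
| Ballast | $(t,0)$ | $k-d-1-1/d$ |

The anchors alone give $\int xx^\top\succeq\operatorname{diag}\big((d+1)M^2,(1+1/d)I\big)$. So $x^\top(\int xx^\top)^{-1}x$ is at most $\frac1{d+1}+\frac d{d+1}=1$ for an anchor, and at most $\frac14+\frac14$ for a probe. It is at most $1$ for the ballast, whose mass exceeds $1$ because $k\ge8B$. The data are therefore $(k,\mu)$-regular.

We choose $t$ so that $\beta^*=(1,0)$. The last $d$ optimality equations hold by symmetry. The first is (4) with
$$\Lambda=(d+1)M\big(\tanh\tfrac M2-r\big)+\tfrac Zd\big(\tanh\tfrac Z2-r\big)\le(1-r)(d+2)M.$$
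It is solvable because $(d+2)M\le B-M\le(k-d-2)g(\mu)$. The solution does not depend on $S$.

All these datasets can be realized with $2k^2dN$ rows. After flattening, they have $n\le8k^4N$ rows. By Section 2.2, it suffices to prove a lower bound of $N/2$, in bits and in rows, before flattening.

**Isolating a Probe** Define $D_z$ and $D$ as in Supplementary Section 4. For $z\ge0$, the bound $\phi''(z+sv)\le e^{-z+s|v|}$ gives $D_z(v)\le e^{|v|-z}$. Also,
$$D_Z(-Z)=\ln2-\ln(1+e^{-Z})-\frac Z{1+e^Z}\ge\frac12.$$
For $a\in\mathcal A$, let $u_a=(0,4\gamma Ra)$. We bound the contribution of each group to $D(\pm u_a)$, writing $v=\langle x,\pm u_a\rangle$.

- The ballast has $v=0$ and contributes nothing.
- Each anchor has $|v|\le8\gamma Rq\le16\gamma q^2\sqrt d\le d$. Together the anchors contribute at most
$$(d+1)e^{d-M}\le p\,d(d+1)e^{d-\sqrt B}=o(p).$$
- The two probes of $a'\in S$ have $|v|=2\gamma\langle a,a'\rangle=Z-\gamma|a-a'|^2$. Those with $a'\ne a$ contribute at most
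$$2p\sum_{b\in\mathbb Z^d\setminus\{0\}}e^{-\gamma|b|^2}\le2p\big((1+3d^{-2})^d-1\big)=o(p).$$
- If $a\in S$, its own probes have $v=Z$ and $v=-Z$. Together they contribute between $p/2$ and $2p$.

Consequently,
$$D(\pm u_a)\in[p/2,\,3p]\ \text{ if }a\in S,\qquad D(\pm u_a)=o(p)\ \text{ if }a\notin S.\tag{14}$$

**Bits** By (14), an approximation of $\Delta$ within a factor $1\pm\frac12$ determines $S$. There are $\binom N{N/2}\ge2^{N/2}$ choices of $S$, so one of them needs at least $N/2$ bits.

**Rows** Let $\omega$ be a $\frac12$-ratio coreset. Its weighted loss is minimized at $\beta^*$, so its gradient vanishes there. Hence $\tilde D(u)=\int\omega\,D_z(\langle x,u\rangle)$ lies between $\frac12D(u)$ and $\frac32D(u)$, and all its terms are nonnegative.

Each probe group of $a\in S$ has $v=-Z$ at one of $\pm u_a$. By (14), its weighted mass is therefore at most $9p$. Next, compare the second derivatives of $\tilde D$ and $D$ at $0$ in the direction $(0,e_j)$. Since $\phi''(Z)\le\phi''(M)$, each anchor has weighted mass at most $\frac32(1+2/d)\le2$.

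Thus no anchor or probe gains more than a factor $9$ in mass. For $a\in S$, the anchors and the probes of the other vectors still contribute only $o(p)$ to $\tilde D(u_a)$. Since $\tilde D(u_a)\ge p/4$, the coreset contains a row from a probe of $a$. This holds for every $a\in S$, so the coreset has at least $N/2$ rows. $\square$
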